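# Finite Element Error Estimates Without Step-Size Coupling for Optimal Control of Navier–Stokes Flows with Delayed Convection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the semi-implicit finite element scheme of Peralta and Simon for distributed control of the Navier–Stokes equation with a delay $r\ge0$ in the convection, on a convex polygon or polyhedron. The cost contains velocity tracking, terminal tracking and vorticity terms, and convex control constraints are allowed. We consider a local solution that has a strong state and satisfies a quadratic growth condition. For suitably approximated data, the control, state and adjoint state converge in the space-time $L^2$-norm with order $\tau+|r-\rho|+h^2$, where $\rho$ is the discrete delay. The quantities $\tau$, $|r-\rho|$ and $h$ must be small, but need not be related. The earlier estimate was two-dimensional, required $\tau\le ch^2$, and was of order $h$ in the presence of the terminal or vorticity term. For Taylor–Hood elements on polygons with angles of at most $126^\circ$, with no constraints or pointwise ones, and with more regular data approximated to third order in space, $h^2$ improves to $h^3$. The constants depend on $r$ only through the growth condition and the norm of the optimal pair. For unconstrained optimal controls that are not constant in time, the orders in $\tau$ and $h$ are sharp for the mini-element and, in the third-order case, for the Taylor–Hood element.

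**Mathematics Subject Classification.** 49M25, 65M15, 65M60, 76D55.

**Keywords.** Delayed Navier–Stokes equation, Distributed control, Vorticity minimization, Semi-implicit scheme, Taylor–Hood element, Error estimates.

## 1. Introduction

Gradient methods for flow control solve the state and adjoint equations many times. Time discretizations with explicit convection are attractive for this purpose, because a single matrix serves for all time steps and all iterations. Their analysis is complicated by the lack of a discrete energy law and by the limited regularity of optimal controls. Error estimates are therefore often proved under a relation between the time step $\tau$ and the mesh size $h$. In this paper we remove such a relation, and raise the order of convergence, for flows that are transported by a delayed velocity.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polygon or polyhedron with boundary $\Gamma$. Let $T>0$, $r\in[0,T]$ and $u^r(t):=u(t-r)$. Given a nonempty closed convex set $U_{ad}\subset L^2(\Omega)^d$, we consider the problem

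$$
\left\{
\begin{aligned}
&\min\ J(u,q):=\frac{\alpha_{\Omega_T}}2\int_0^T\!\!\int_\Omega|u-u_d|^2\,\mathrm dx\,\mathrm dt+\frac{\alpha_T}2\int_\Omega|u(T)-u_T|^2\,\mathrm dx\\
&\qquad\qquad\qquad+\frac{\alpha_R}2\int_0^T\!\!\int_\Omega|\nabla\times u|^2\,\mathrm dx\,\mathrm dt+\frac\alpha2\int_0^T\!\!\int_\Omega|q|^2\,\mathrm dx\,\mathrm dt\\
&\text{subject to } q(t)\in U_{ad}\text{ for a.e. }t\text{ and}\\
&\qquad\partial_tu-\nu\Delta u+\operatorname{div}(u^r\otimes u)+\nabla p=f+q,\quad\operatorname{div}u=0\quad\text{in }(0,T)\times\Omega,\\
&\qquad u=0\ \text{ on }(0,T)\times\Gamma,\qquad u(0)=u_0,\qquad u=z\ \text{ in }(-T,0)\times\Omega.
\end{aligned}
\right.\tag{P}
$$

Here $\nu,\alpha>0$ and $\alpha_{\Omega_T},\alpha_T,\alpha_R\ge0$, and the state equation is understood in the strong sense. The history $z$ is prescribed on a fixed interval so that different delays can be compared. For $r=0$ we recover the usual Navier–Stokes equation. The regularizing effect of a positive delay is studied in [1, 18].

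Problem (P) was introduced by Peralta and Simon [15] for $d=2$, $r>0$ and unconstrained controls. For a semi-implicit scheme, and at a stationary point $q^\star$ with coercive second derivative, their main result [15, Theorem 4.21] is

$$
\|q^\star-q^\star_\sigma\|_{L^2(0,T;L^2)}\le c\big[(\alpha_{\Omega_T}+\alpha+1)h+\alpha_T+\alpha_R\big]h\qquad\text{if }\tau\le ch^2. \tag{1.1}
$$

This is of first order unless $\alpha_T=\alpha_R=0$, although their computations show second order. Their stability bound degenerates as $r\to0$ [15, Remark 4.6]. They also raise the possibility of order $h^3$ for quadratic elements, under further regularity and a step-size condition [15, Section 6].

Without delay, spatial semidiscretizations were analyzed by Deckelnick and Hinze [8]. Casas and Chrysafinos obtained order $h^2$ for a fully implicit scheme with variationally discretized controls [5] and also treated three dimensions [6], in both cases with $\tau\le ch^2$. For the uncontrolled two-dimensional equation and fully implicit schemes, Vexler and Wagner [19] proved order $\tau+h^2$ without coupling. Gong, Liang, Luo and Ye [10] recently obtained uncoupled estimates for an implicit-explicit discretization of a Robin boundary control problem for the two-dimensional Boussinesq system. We know of no improvement of (1.1) for problem (P).

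Our main goal is to prove, for the scheme of [15] with a discrete delay $\rho\in\{\tau,2\tau,\dots,T\}$, that

$$
\|q^\star-q^\star_\sigma\|_{L^2(0,T;L^2)}\le c\,(\tau+|r-\rho|+h^{2+s}), \tag{1.2}
$$

see Theorem 4.8. The estimate holds for all weights, at any local solution with quadratic growth, as soon as $\tau+|r-\rho|+h$ is small and the data are approximated to the same order. The case $s=0$ covers both dimensions, every $r\in[0,T]$, and forces and targets $u_d$ that are merely square integrable. The case $s=1$ covers quadratic elements on polygons with angles of at most $126^\circ$, with no constraints or pointwise ones. It needs more regular data, but no more than is assumed in [15], and the required regularity of the optimal solution is proved. The compatibility condition $z(0)=u_0$ is never used.

We also obtain energy-norm estimates for the more regular data (Corollary 4.9) and first-order dependence of such local solutions on the delay (Corollary 4.11). Lower bounds for unconstrained controls are given in Theorem 5.1.

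The proof uses the right-hand side of the Stokes problem as the unknown. The continuous and discrete state equations then become quadratic equations in one Hilbert space, and their derivatives are Volterra perturbations of the identity, uniformly in the delay. This is in the spirit of Brezzi, Rappaz and Raviart [4]. For the sharp rate we split off a Stokes error and use discrete duality, as in [19]. The order lost in (1.1) is recovered by measuring the terminal error in a discrete negative norm and by moving the curl onto the test function.

Section 2 treats the state equation and an auxiliary Oseen equation. Section 3 contains the optimality system and its regularity. The error estimates are proved in Sect. 4 and the lower bounds in Sect. 5. A Gronwall-type lemma is placed in the Appendix.

## 2. Analysis of the State and Oseen Equations

### 2.1. Preliminaries

We write $I:=(0,T)$, $I_-:=(-T,0)$, $\hat I:=(-T,T)$ and

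$$
X:=L^2(\Omega)^d,\qquad W:=H_0^1(\Omega)^d,\qquad Z:=W_0^{1,6}(\Omega)^d,\qquad Q:=L^2(I,X),
$$

with $\|v\|_W:=\|\nabla v\|_{L^2}$ and $\|v\|_Z:=\|\nabla v\|_{L^6}$. The $L^2(\Omega)$ pairing is denoted by $(\cdot,\cdot)$. Let $V$ be the solenoidal subspace of $W$, $H$ its closure in $X$, $P:X\to H$ the Leray projection and $A=-P\Delta$ the Stokes operator. By convexity, $D(A)=V\cap H^2(\Omega)^d$ with equivalent norms [7, 13]. In particular $D(A)\subset Z$, and

$$
(\nabla\times v,\nabla\times\psi)=-(\Delta v,\psi)\qquad\forall v\in D(A),\ \psi\in W. \tag{2.1}
$$

We use the spaces

$$
\begin{aligned}
\mathcal V&:=L^\infty(I,X)\cap L^2(I,W),&H^{2,1}(I)&:=L^2(I,D(A))\cap H^1(I,H),\\
\mathcal E(I)&:=L^\infty(I,W)\cap L^2(I,Z),&\mathcal R&:=H^1(I,V)\cap W^{1,\infty}(I,H)\cap L^\infty(I,D(A)),
\end{aligned}
$$

and their analogues on other intervals. Recall that $H^{2,1}(I)\subset C(\bar I,V)\cap\mathcal E(I)$. For $F\in Q$ put $\|F\|_*:=\sup\{(F,\psi)_Q:\|\psi\|_{\mathcal V}\le1\}$.

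*Functions of time are extended by zero outside their interval of definition*, and $v^\theta(t):=v(t-\theta)$ for $\theta\in\mathbb R$. States include their history and are defined on $\hat I$. Linearized states, adjoint states and test functions are defined on $I$. We write $v_+:=v\mathbb 1_I$.

Define

$$
N(a,y):=\operatorname{div}(a\otimes y)=(a\cdot\nabla)y+(\operatorname{div}a)y,\qquad B_1(a,y):=(a\cdot\nabla)y,\qquad B_2(a,y):=(\nabla y)^\top a.
$$

For $a,y,\psi\in W$, not necessarily solenoidal, we have

$$
b(a,y,\psi):=(B_1(a,y),\psi)=(B_2(\psi,y),a)=-(N(a,\psi),y). \tag{2.2}
$$

**Lemma 2.1.** *Let $B\in\{N,B_1,B_2\}$ and $a,y,\psi\in W$, and let $(v_1,v_2,v_3)$ be any permutation of $(a,y,\psi)$. Whenever the right-hand sides are finite,*

(a) $\|B(a,y)\|_X+\|B(y,a)\|_X\le c\|a\|_W\|y\|_W^{1/2}\|y\|_Z^{1/2}\le c\|a\|_W\|y\|_Z$,

(b) $|(B(a,y),\psi)|\le c\|v_1\|_X\|v_2\|_W\|v_3\|_Z$,

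(c) $|(B(a,y),\psi)|\le c\|v_1\|_X^{1/2}\|v_1\|_W^{1/2}\|v_2\|_W\|v_3\|_W$.

*Proof.* Pointwise, $|B(a,y)|+|B(y,a)|\le c(|a||\nabla y|+|\nabla a||y|)$. The embedding $W\subset L^6$ and the Gagliardo–Nirenberg and Hölder inequalities give $\|y\|_{L^\infty}+\|\nabla y\|_{L^3}\le c\|y\|_W^{1/2}\|y\|_Z^{1/2}$. This proves (a). Similarly, $\|B(a,y)\|_{L^{3/2}}\le c\|a\|_W\|y\|_W$.

By (2.2), $(B(a,y),\psi)$ is, up to sign, the pairing of $v_1$ with one of $N,B_1,B_2$ evaluated at the other two arguments. Hence (b) follows from (a), and (c) follows from $\|v_1\|_{L^3}\le c\|v_1\|_X^{1/2}\|v_1\|_W^{1/2}$. □

We call a function on $\hat I$ *piecewise $H^{2,1}$* if its restrictions belong to $H^{2,1}(I_-)$ and $H^{2,1}(I)$. Its extension by zero may jump at $-T$, $0$ and $T$. The next lemma shows that, in spite of these jumps, a time shift changes the convection only to first order.

**Lemma 2.2.** *Let $a,y$ be piecewise $H^{2,1}$, $B\in\{N,B_1,B_2\}$ and $\theta_1,\dots,\theta_4\in\mathbb R$. Put $\vartheta:=|\theta_1-\theta_3|+|\theta_2-\theta_4|$ and $\mathcal D:=B(a^{\theta_1},y^{\theta_2})-B(a^{\theta_3},y^{\theta_4})$. Then*

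$$
\|a^{\theta_1}-a^{\theta_3}\|_{L^2(I,W)}\le c|\theta_1-\theta_3|^{1/2}, \tag{2.3}
$$

$$
|(\mathcal D,\psi)_Q|\le c\vartheta\|\psi\|_{L^\infty(I,W)}. \tag{2.4}
$$

*If one of $a,y$ vanishes on $I_-$ and belongs to $\mathcal R$, then*

$$
\|\mathcal D\|_*\le c\vartheta. \tag{2.5}
$$

*The constants depend only on $\Omega$, $T$ and the indicated norms of $a$ and $y$.*

*Proof.* Let $E$ be the set of $t\in I$ for which one of $-T,0,T$ lies between $t-\theta_1$ and $t-\theta_3$, or between $t-\theta_2$ and $t-\theta_4$. Then $|E|\le3\vartheta$. The differences $\delta a:=a^{\theta_1}-a^{\theta_3}$ and $\delta y:=y^{\theta_2}-y^{\theta_4}$ have norms at most $c\vartheta$ in $L^2(I\setminus E,X)$.

For (2.3), take $\theta_2=\theta_4$, and use $\|\delta a\|_W^2\le\|\delta a\|_X\|A\delta a\|_X$ off $E$ and $\|\delta a\|_W\le c$ on $E$.

Next, $\mathcal D=B(\delta a,y^{\theta_2})+B(a^{\theta_3},\delta y)$. Lemma 2.1 gives

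$$
|(\mathcal D,\psi)|\le c\big(\|\delta a\|_X\|y^{\theta_2}\|_Z+\|a^{\theta_3}\|_Z\|\delta y\|_X\big)\|\psi\|_W\quad\text{off }E,\qquad|(\mathcal D,\psi)|\le c\|\psi\|_W\quad\text{on }E.
$$

Integration yields (2.4).

If $y\in\mathcal R$, then $y$ is bounded in $Z$ and $\|\delta y\|_{L^2(I\setminus E,W)}\le c\vartheta$. Thus $|(\mathcal D,\psi)|\le c(\|\delta a\|_X+\|\delta y\|_W)\|\psi\|_W$ off $E$ and $|(\mathcal D,\psi)|\le c\|\psi\|_X$ on $E$. This gives (2.5). The case $a\in\mathcal R$ is symmetric. □

For $v_0\in V$ and $F\in Q$, let $v=G(v_0,F)\in H^{2,1}(I)$ solve the Stokes problem $\partial_tv+\nu Av=PF$, $v(0)=v_0$, and put $GF:=G(0,F)$. Testing with $Av$ and with $v$ gives

$$
\|v(t)\|_W^2+\nu\int_0^t\|Av\|_X^2\le\|v_0\|_W^2+\frac1\nu\int_0^t\|F\|_X^2,\qquad\|GF\|_{\mathcal V}\le c\|F\|_*. \tag{2.6}
$$

### 2.2. Analysis of the State Equation

The following hypothesis is in force throughout the paper.

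**(A1)** $u_0,u_T\in V$, $z\in H^{2,1}(I_-)$ and $f,u_d\in Q$.

For $F\in Q$, let $U(F)$ be equal to $z$ on $I_-$ and to $G(u_0,F)$ on $I$. Define

$$
\Phi(F):=F+N(U(F)^r,U(F))-f. \tag{2.7}
$$

By Lemma 2.1(a), $\Phi:Q\to Q$ is a continuous polynomial of degree at most two. A *strong solution* of the state equation is a solution in $H^{2,1}(I)$. The strong solutions for a control $q$ are precisely the functions $U(F)$ with $\Phi(F)=q$. With $u=U(F)$, we have

$$
\Phi'(F)=\mathrm{Id}+LG,\qquad Lv:=N(v^r,u)+N(u^r,v). \tag{2.8}
$$

**Theorem 2.3.** (a) *For each $R>0$ there is $c_R$, independent of $r$, such that*

$$
\|\Phi'(F)^{-1}\|_{\mathcal L(Q)}\le c_R,\qquad\|F_1-F_2\|_Q\le c_R\|\Phi(F_1)-\Phi(F_2)\|_Q \tag{2.9}
$$

*for all $F,F_1,F_2$ of norm at most $R$. Hence $Q_r:=\Phi(Q)$ is open, and the control-to-state map $S:=U\circ\Phi^{-1}$ is smooth from $Q_r$ into $H^{2,1}(I)$.*

(b) *If $d=2$ or $r>0$, then $Q_r=Q$ and $S$ is bounded on bounded sets. The bound is uniform for $r\in[0,T]$ if $d=2$, and for $r\in[r_0,T]$ with $r_0>0$ if $d=3$.*

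*Proof.* (a) By Lemma 2.1(a) and (2.6),

$$
\|(LGg)(t)\|_X\le c\big(\|u(t)\|_Z+\|u^r(t)\|_Z\big)\|g\|_{L^2(0,t;X)}.
$$

Lemma 7.1 gives the first inequality in (2.9). The second follows from the identity $\Phi(F_1)-\Phi(F_2)=\Phi'(\frac12(F_1+F_2))(F_1-F_2)$, which holds for quadratic maps. The inverse function theorem gives the remaining claims.

(b) Let $r>0$ and $a\in L^2(I,Z)$. By Lemma 7.1, the linear equation $F+N(a,G(u_0,F))=f+q$ has a unique solution, bounded in terms of $\|a\|_{L^2(I,Z)}$, $\|q\|_Q$ and the data. Its restriction to $(0,t)$ depends only on $a|_{(0,t)}$. Start from $a=z^r$ and repeatedly replace $a$ by $U(F)^r$. After $\lceil T/r\rceil$ steps we obtain a solution of $\Phi(F)=q$, together with a bound.

For $d=2$ and $r=0$, existence is classical, see [19, Section 3]. For $d=2$ and any $r$, testing with $u$ bounds $\|u\|_{\mathcal V}$ independently of $r$, because $b(u^r,u,u)=0$. Testing with $Au$ and using Ladyzhenskaya's inequality, as in [15, Theorem 2.3], gives

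$$
\frac{\mathrm d}{\mathrm dt}\|u\|_W^2+\nu\|Au\|_X^2\le c\|f+q\|_X^2+c\|u^r\|_X^2\|u^r\|_W^2\|u\|_W^2.
$$

Gronwall's lemma and the equation now yield a bound in $H^{2,1}(I)$ that is independent of $r$. □

### 2.3. Regularity for the Oseen Equation

The next lemma will be applied to both the state and the adjoint state. It allows jumps in time in the coefficient and in the source.

**Lemma 2.4.** *Let $a\in L^\infty(I,V)$ be of class $H^1$ with values in $H$ on $(0,t_*)$ and on $(t_*,T)$, for some $t_*\in[0,T]$. Let $g\in L^\infty(I,X)$ satisfy $\|g-g^\theta\|_*\le c_g\theta$ for $0<\theta<T$, and let $v_0\in D(A)$. If $v\in H^{2,1}(I)$ satisfies $v=G(v_0,g-B_1(a,v))$, then $v\in\mathcal R$. Its norm is bounded in terms of $c_g$ and the indicated norms of $a,g,v_0,v$, independently of $t_*$.*

*Proof.* Put $F:=g-B_1(a,v)$ and $\phi(t):=\|A^{3/4}v(t)\|_X$. By interpolation, $\phi\in L^4(I)$ and $D(A^{3/4})\subset H^{3/2}(\Omega)^d\subset W^{1,3}(\Omega)^d$. Thus $\|F(t)\|_X\le c(1+\phi(t))$. Duhamel's formula and $\|A^{3/4}e^{-\nu tA}\|\le ct^{-3/4}$ give

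$$
\phi(t)\le c+c\int_0^t(t-t')^{-3/4}\phi(t')\,\mathrm dt'.
$$

The kernel belongs to $L^{8/7}(I)$. Young's convolution inequality gives first $\phi\in L^8(I)$ and then $\phi\in L^\infty(I)$. Consequently $\nabla v\in L^\infty(I,L^3)$, and $B_1(a,v)$ and $F$ belong to $L^\infty(I,X)$.

For $0<\theta<T$, let $y:=v-v^\theta-v_0\mathbb 1_{(0,\theta)}$ on $I$. Then

$$
y=G\big(F-F^\theta-\nu Av_0\mathbb 1_{(0,\theta)}\big),\qquad\|y\|_Q\le\theta\|\partial_tv\|_Q.
$$

On $E:=(0,\theta)\cup(t_*,t_*+\theta)$, the difference $B_1(a,v)-B_1(a,v)^\theta$ is bounded in $X$. Off $E$ it equals $B_1(a-a^\theta,v)+B_1(a^\theta,y)$, whose pairing with $\psi$ is at most

$$
c\big(\|a-a^\theta\|_X\|\nabla v\|_{L^3}+\|y\|_X^{1/2}\|y\|_W^{1/2}\big)\|\psi\|_W.
$$

From (2.6) we get $\|y\|_{\mathcal V}\le c\theta+c\theta^{1/2}\|y\|_{\mathcal V}^{1/2}$, so $\|y\|_{\mathcal V}\le c\theta$. Letting $\theta\to0$ gives $\partial_tv\in L^\infty(I,H)\cap L^2(I,V)$. Finally, $\nu Av=PF-\partial_tv\in L^\infty(I,H)$. □

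## 3. Analysis of the Optimal Control Problem

Write $J(u,q)=\mathcal T(u)+\frac\alpha2\|q\|_Q^2$ and $Q_{ad}:=\{q\in Q:q(t)\in U_{ad}\text{ a.e.}\}$. Problem (P) consists in minimizing $j(q):=J(S(q),q)$ over $Q_{ad}\cap Q_r$. Let $\Pi_{ad}$ be the projection of $X$ onto $U_{ad}$. The derivative of $\mathcal T$ at $u=S(q)$ is

$$
\ell(\psi):=\alpha_{\Omega_T}(u-u_d,\psi)_Q+\alpha_R\int_I(\nabla\times u,\nabla\times\psi)\,\mathrm dt+\alpha_T(u(T)-u_T,\psi(T)).
$$

The adjoint equation is

$$
\begin{gathered}
-\partial_tw+\nu Aw=PF_w,\qquad w(T)=\alpha_T(u(T)-u_T),\\
F_w:=\alpha_{\Omega_T}(u-u_d)-\alpha_R\Delta u+B_1(u^r,w)+B_2(u^{-r},w^{-r}).
\end{gathered}\tag{3.1}
$$

By (2.1) and (2.2), every $\psi\in\mathcal E(I)$ with a terminal value, solenoidal or not, satisfies

$$
(F_w,\psi)_Q+(w(T),\psi(T))=\ell(\psi)-(L\psi,w)_Q. \tag{3.2}
$$

**Theorem 3.1.** *For $q\in Q_r$, problem (3.1) has a unique solution $w=D(q)\in H^{2,1}(I)$. The norms $\|w\|_{H^{2,1}(I)}$ and $\|F_w\|_Q$ are bounded in terms of the data and $\|u\|_{H^{2,1}(I)}$, independently of $r$. Moreover $j'(q)g=(w+\alpha q,g)_Q$, and each local solution satisfies*

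$$
q^\star(t)=\Pi_{ad}\big(-\alpha^{-1}D(q^\star)(t)\big). \tag{3.3}
$$

*If $d=2$ or $r>0$, then* (P) *has a global solution.*

*Proof.* At time $t$, the last two terms of $F_w$ are bounded in $X$ by

$$
c\big(\|u^r(t)\|_Z+\|u^{-r}(t)\|_Z\big)\sup_{t'\ge t}\|w(t')\|_W.
$$

Since $w(T)\in V$, the time-reversed form of (2.6) and Lemma 7.1 give existence, uniqueness and the bounds, with $F_w$ as the unknown.

The function $v=S'(q)g$ satisfies $v=G(g-Lv)$. Integration by parts shows that the left side of (3.2) with $\psi=v$ equals $(g-Lv,w)_Q$. Hence $\ell(v)=(g,w)_Q$, which gives the formula for $j'$ and then (3.3).

If $d=2$ or $r>0$, the states of a minimizing sequence are bounded in $H^{2,1}(I)$. A subsequence converges weakly there and strongly in $L^2(I,V)$. By Lemma 2.1(a) the convection terms converge in $Q$, and weak lower semicontinuity completes the proof. □

We shall approximate controls $q^\star\in Q_{ad}\cap Q_r$ with *quadratic growth*: for some $\mu,\delta_0>0$,

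$$
j(q)\ge j(q^\star)+\frac\mu2\|q-q^\star\|_Q^2\qquad\forall q\in Q_{ad}\cap Q_r\ \text{ with }\ \|q-q^\star\|_Q\le\delta_0. \tag{3.4}
$$

By Taylor's formula, this holds if (3.3) is satisfied and $j''(q^\star)$ is coercive, which is the hypothesis of [15, Theorem 4.21].

For higher rates we fix $s\in[0,1]$, put $\Lambda:=A^{-1}P$, and use the following hypothesis.

**(A2)** $u_0,u_T\in D(A)$ and $f,u_d\in H^1(I,X)\cap L^2(I,H^s(\Omega)^d)$. Furthermore, $\|\Lambda F\|_{H^{2+s}}\le c\|F\|_{H^s}$ for $F\in H^s(\Omega)^d$, and $\|\Pi_{ad}y\|_{H^s}\le c(1+\|y\|_W)$ for $y\in W$.

For $s=0$ the two inequalities always hold. The one for $\Pi_{ad}$ holds for all $s\le1$ if $U_{ad}=\{y\in X:y(x)\in C\text{ a.e.}\}$ with $C\subset\mathbb R^d$ closed and convex. This includes $U_{ad}=X$.

The inequality for $\Lambda$ holds with $s=1$ on polygons whose angles are at most $126^\circ$. Indeed, on such polygons a function $\phi\in H_0^2(\Omega)$ with $\Delta^2\phi\in L^2(\Omega)$ satisfies $\|\phi\|_{H^4}\le c\|\Delta^2\phi\|_{L^2}$ by a theorem of Blum and Rannacher [2]. Applied to the stream function, this gives $\Lambda F\in H^3$ for $F\in H^1$. The associated pressure then belongs to $H^2$.

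From now on, $M$ is a bound for the norms of the data in the hypotheses in force, for $\|q^\star\|_Q$, and for $\|S(q^\star)\|_{H^{2,1}(I)}$. *Generic constants $c$ depend only on $\Omega,T,\nu,s$, the weights, $M$, and the constants in the hypotheses.* For $d=2$, Theorem 2.3(b) bounds the norm of the state by the other quantities, uniformly in $r$.

**Theorem 3.2.** *Assume* (A2). *Let $q^\star$ be a local solution, $u=S(q^\star)$, $w=D(q^\star)$ and $F_u:=\Phi^{-1}(q^\star)$. Then*

$$
\|u\|_{\mathcal R}+\|w\|_{\mathcal R}+\|F_u-\partial_tu\|_{L^2(I,H^s)}+\|F_w+\partial_tw\|_{L^2(I,H^s)}\le c.
$$

*In particular, $u,w\in L^2(I,H^{2+s}(\Omega)^d)$.*

*Proof.* Since $\Pi_{ad}$ is nonexpansive, (3.3) and (A2) give $q^\star\in H^1(I,X)\cap L^2(I,H^s)$. Every $g\in H^1(I,X)$ satisfies the hypothesis on the source in Lemma 2.4. That lemma, with $a=u^r$, $t_*=r$ and $g=f+q^\star$, gives $u\in\mathcal R$. By weak continuity, $u(T)\in D(A)$.

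We have $F_u=f+q^\star-B_1(u^r,u)$ and

$$
\|B_i(a,y)\|_{H^1}\le c\|a\|_{H^2}\|y\|_{H^2},\qquad i=1,2. \tag{3.5}
$$

Hence $F_u-\partial_tu\in L^2(I,H^s)$. Therefore $\nu u=\Lambda(F_u-\partial_tu)\in L^2(I,H^{2+s})$.

Now let $g:=F_w-B_1(u^r,w)$ on $I$. Since $u\in L^\infty(I,D(A))$ and $w\in L^\infty(I,V)$, we have $g\in L^\infty(I,X)$. We claim that $\|g-g^{-\theta}\|_*\le c\theta$. The term $u-u_d$ belongs to $H^1(I,X)$. For the term $\Delta u$, use $|(\Delta(u-u^{-\theta}),\psi)|\le\|u-u^{-\theta}\|_W\|\psi\|_W$ on $(0,T-\theta)$, and boundedness in $X$ on $(T-\theta,T)$. For the last term, apply (2.5) to $u_+\in\mathcal R$ and $w$. This proves the claim.

After reversing time, Lemma 2.4 applies with the coefficient $-u^r(T-\cdot)$ and gives $w\in\mathcal R$. Finally, $\Delta u\in L^2(I,H^s)$ and (3.5) imply $F_w+\partial_tw\in L^2(I,H^s)$, and $\nu w=\Lambda(F_w+\partial_tw)$. □

## 4. Galerkin Finite Element Discretization

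### 4.1. Finite Element Spaces and the Discrete Stokes Problem

Let $W_h\subset W$ and $Y_h\subset L^2(\Omega)$ be velocity and pressure spaces, and put

$$
V_h:=\{v_h\in W_h:(\operatorname{div}v_h,p_h)=0\ \ \forall p_h\in Y_h\}.
$$

Let $P_h:X\to V_h$ be the orthogonal projection. Define $A_h:V_h\to V_h$ by $(A_hv_h,\psi_h)=(\nabla v_h,\nabla\psi_h)$, and set $\Lambda_h:=A_h^{-1}P_h$. We assume the following throughout this section.

**(A3)** The meshes consist of simplices or rectangles and are shape-regular and quasi-uniform. The functions in $W_h$ are piecewise polynomials of bounded degree. For $s'\in\{0,s\}$,

$$
\|(\Lambda-\Lambda_h)F\|_X+h\|(\Lambda-\Lambda_h)F\|_W\le ch^{2+s'}\|F\|_{H^{s'}}. \tag{4.1}
$$

Estimate (4.1) is the standard error bound for the stationary Stokes problem [9, Chapter II]. With $s=0$ it holds for the usual inf-sup stable pairs, including the mini-element. By the regularity recalled after (A2), it holds with $s=1$ for the Taylor–Hood pair $P_2/P_1$ on polygons with angles of at most $126^\circ$, and for $Q_2/P_1$ on rectangular meshes of a rectangle.

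We use the inverse estimate $\|v_h\|_W\le ch^{-1}\|v_h\|_X$ and the seminorm

$$
\|e\|_{-1,h}:=\sup\{(e,\psi_h):\psi_h\in V_h,\ \|\psi_h\|_W\le1\}=\|A_h^{-1/2}P_he\|_X.
$$

Estimates like (a)–(c) below go back to Heywood and Rannacher [11]. Part (d) will handle the vorticity term.

**Lemma 4.1.** *For $s'\in\{0,s\}$, $F\in H^{s'}(\Omega)^d$, $v\in V$, $e\in W$ and $v_h\in V_h$:*

(a) *Estimate (4.1) also holds with $\Lambda-\Lambda_h$ replaced by $P_h\Lambda-\Lambda_h$ or by $\Lambda-P_h\Lambda$.*

(b) $\|v-P_hv\|_X+h\|P_hv\|_W\le ch\|v\|_W$.

(c) $\|v_h\|_Z\le c\|A_hv_h\|_X$.

(d) $|(\nabla\times e,\nabla\times v_h)|\le c(\|e\|_X+h\|e\|_W)\|A_hv_h\|_X$.

*Proof.* Part (a) follows from $P_h\Lambda-\Lambda_h=P_h(\Lambda-\Lambda_h)$ and the inverse estimate.

For (b), split $v=v_1+v_2$, where $v_1$ is the spectral projection onto the eigenvalues of $A$ not exceeding $h^{-2}$. Then $\|v_1\|_W$, $h\|Av_1\|_X$ and $h^{-1}\|v_2\|_X$ are at most $\|v\|_W$. Apply (a) to $v_1=\Lambda Av_1$ and the inverse estimate to $P_hv_2$.

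Next let $\hat v:=\Lambda A_hv_h$. Since $v_h=\Lambda_hA_hv_h$, we have

$$
\|\hat v\|_{H^2}+h^{-1}\|\hat v-v_h\|_W\le c\|A_hv_h\|_X.
$$

Let $\bar g$ be the elementwise mean of $\nabla\hat v$. An inverse estimate gives $\|\nabla v_h\|_{L^6}\le ch^{-1}\|\nabla v_h-\bar g\|_{L^2}+\|\nabla\hat v\|_{L^6}$, and (c) follows from the Poincaré inequality on each element. Finally, (2.1) gives

$$
(\nabla\times e,\nabla\times v_h)=-(e,\Delta\hat v)+(\nabla\times e,\nabla\times(v_h-\hat v)),
$$

which proves (d). □

Let $\tau=T/n_\tau$, $t_k=k\tau$ and $I_k=(t_{k-1},t_k]$, and let $R_\tau$ denote averaging over each $I_k$. Let $\mathcal P_\sigma$ be the space of functions $v=\sum_{k=1}^{n_\tau}v_h^k\mathbb 1_{I_k}$ with $v_h^k\in V_h$. On this space define

$$
\mathcal A(v,\psi):=(v_h^1,\psi_h^1)+\sum_{k=2}^{n_\tau}(v_h^k-v_h^{k-1},\psi_h^k)+\nu\int_I(\nabla v,\nabla\psi)\,\mathrm dt,\qquad\|v\|_\sigma:=\|v\|_{L^\infty(I,W)}+\|A_hv\|_Q.
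$$

By Lemma 4.1(c), $\|v\|_{\mathcal E(I)}\le c\|v\|_\sigma$.

The discrete Stokes solution $v=G_\sigma(v_0,F)\in\mathcal P_\sigma$ is defined by $\mathcal A(v,\psi)=(v_0,\psi_h^1)+(F,\psi)_Q$ for all $\psi\in\mathcal P_\sigma$. We put $G_\sigma F:=G_\sigma(0,F)$. Testing with $A_hv\,\mathbb 1_{(0,t_k]}$ gives

$$
\|v_h^k\|_W^2+\nu\int_0^{t_k}\|A_hv\|_X^2\le\|P_hv_0\|_W^2+\frac1\nu\int_0^{t_k}\|F\|_X^2. \tag{4.2}
$$

Reversal of time exchanges the two arguments of $\mathcal A$. Thus all statements about $G_\sigma$ have counterparts for the backward problem $\mathcal A(\psi,y)=(y_T,\psi(T))+(F,\psi)_Q$.

Every $v\in\mathcal P_\sigma$ satisfies $\mathcal A(v,v\mathbb 1_{(0,t_k]})\ge\frac12\|v_h^k\|_X^2+\nu\int_0^{t_k}\|v\|_W^2$. Therefore

$$
\|v\|_{\mathcal V}\le c\sup_\psi\mathcal A(v,\psi),\qquad\|v\|_{\mathcal V}\le c\sup_\psi\mathcal A(\psi,v), \tag{4.3}
$$

where the suprema are over $\psi\in\mathcal P_\sigma$ with $\|\psi\|_{\mathcal V}\le1$.

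The following lemma uses the classical comparison of continuous and discrete solution operators, see [17].

**Lemma 4.2.** *Let $v=G(v_0,F)$, $\zeta:=v-G_\sigma(v_0,F)$ and $s'\in\{0,s\}$. If $\|v\|_{H^{2,1}(I)}+\|F-\partial_tv\|_{L^2(I,H^{s'})}\le K$, then*

$$
\|\zeta\|_Q+\|\zeta(T)\|_{-1,h}\le cK(\tau+h^{2+s'}),\qquad\|\zeta\|_{L^2(I,W)}+\|\zeta(T)\|_X\le cK(\sqrt\tau+h).
$$

*If also $\|v\|_{\mathcal R}\le K$, then $\|\zeta\|_{\mathcal V}\le cK(\tau+h^{1+s'})$.*

*Proof.* Let $v_\tau:=\sum_kv(t_k)\mathbb 1_{I_k}$, so that $\|v-v_\tau\|_Q\le cK\tau$. For $y:=v-R_\tau v$ we have

$$
\sup_{I_k}\|y\|_W^2\le\int_{I_k}\big(\tau^{-1}\|y\|_X+2\|\partial_ty\|_X\big)\|Ay\|_X\,\mathrm dt\le3\|\partial_tv\|_{L^2(I_k,X)}\|Av\|_{L^2(I_k,X)}.
$$

Since $v-v_\tau=y-y(t_k)$ on $I_k$, this gives $\|v-v_\tau\|_{L^2(I,W)}\le cK\sqrt\tau$. If $\|v\|_{\mathcal R}\le K$, then $\|v-v_\tau\|_{\mathcal V}\le cK\tau$.

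Put $\tilde F:=\nu^{-1}(F-\partial_tv)$, so that $v=\Lambda\tilde F$. Define

$$
\phi:=P_hv_\tau-G_\sigma(v_0,F),\qquad\xi:=P_hR_\tau(v_\tau-v)+R_\tau(P_h\Lambda-\Lambda_h)\tilde F.
$$

Integrate the identity $P_h\partial_tv+\nu A_h\Lambda_h\tilde F=P_hF$ over $I_k$ and subtract the discrete equation. This gives

$$
\phi_h^k-\phi_h^{k-1}+\nu\tau A_h\phi_h^k=\nu\tau A_h\xi_h^k,\qquad\phi_h^0:=0.
$$

Testing with $A_h^{-1}\phi_h^k$ and with $\phi_h^k$, and using Lemma 4.1(a) and (b), we find

$$
\begin{aligned}
\max_k\|\phi_h^k\|_{-1,h}+\|\phi\|_Q&\le c\|\xi\|_Q\le cK(\tau+h^{2+s'}),\\
\|\phi\|_{\mathcal V}&\le c\|\xi\|_{L^2(I,W)}\le c\|v-v_\tau\|_{L^2(I,W)}+cKh^{1+s'}.
\end{aligned}
$$

The assertions follow from $\zeta=(v-P_hv)+P_h(v-v_\tau)+\phi$, the identity $P_h\zeta(T)=\phi(T)$, and Lemma 4.1(a) and (b). For the last assertion we also use $\|v-P_hv\|_{L^\infty(I,X)}\le cKh^2$ and $s'\le1$. □

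### 4.2. Fully Discrete Optimal Control Problem

Choose a discrete delay $\rho=m\tau$ with $1\le m\le n_\tau$, and set

$$
\sigma:=(\tau,h,\rho),\qquad\kappa:=\tau+|r-\rho|,\qquad\varepsilon:=\kappa+h^{2+s},\qquad\omega:=(\sqrt\kappa+h)^{1/2}.
$$

For every $r\in[0,T]$, one can choose $m$ so that $\kappa\le2\tau$. The discrete data are subject to the following hypothesis, which is in force for the rest of the section.

**(A4)** The function $z_\sigma$ equals a constant $z_h^k\in Z$ on each $I_k$ with $1-n_\tau\le k\le0$, and

$$
\begin{gathered}
\|z_\sigma\|_{\mathcal E(I_-)}\le M,\qquad\|z-z_\sigma\|_{L^2(I_-,W)}\le M(\sqrt\tau+h),\qquad\|u_0-u_{0h}\|_X+\|u_T-u_{Th}\|_X\le Mh^{2+s},\\
\|z-z_\sigma\|_{L^2(I_-,X)}+\|f-f_\sigma\|_Q+\|u_d-u_{d\sigma}\|_Q\le M(\tau+h^{2+s}).
\end{gathered}
$$

The data enter the scheme only through integrals, so one may take $z_\sigma=R_\tau z$ and leave the other data unchanged. This choice satisfies (A4) for every $s$, after enlarging $M$ by a fixed factor. For $s=0$ and data as regular as in [15], (A4) also holds for the time-averaged interpolants used there, provided the interpolation operator is stable in $W$ and $Z$. The Scott–Zhang operator [16] is an example.

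Given $q\in Q$, the scheme of [15] sets $u_h^k=z_h^k$ for $k\le0$ and determines $u_h^k\in V_h$, $1\le k\le n_\tau$, from

$$
(d_\tau u_h^k,\psi_h)+\nu(\nabla u_h^k,\nabla\psi_h)=b(u_h^{k-m},\psi_h,u_h^{k-1})+\frac1\tau\int_{I_k}(f_\sigma+q,\psi_h)\,\mathrm dt\qquad\forall\psi_h\in V_h. \tag{4.4}
$$

Here $d_\tau u_h^1:=(u_h^1-u_{0h})/\tau$ and $d_\tau u_h^k:=(u_h^k-u_h^{k-1})/\tau$ for $k\ge2$. Each step is a uniquely solvable linear problem. We denote the resulting piecewise constant function on $\hat I$ by $u_\sigma=S_\sigma(q)$.

Let $\mathcal T_\sigma$ be $\mathcal T$ with the targets $u_{d\sigma}$ and $u_{Th}$. The discrete problem is

$$
\min_{q\in Q_{ad}}j_\sigma(q):=\mathcal T_\sigma(S_\sigma(q))+\frac\alpha2\|q\|_Q^2. \tag{P$_\sigma$}
$$

This is a variational discretization in the sense of Hinze [12]. Since $S_\sigma(q)=S_\sigma(R_\tau P_hq)$, the functional $j_\sigma$ is weakly sequentially lower semicontinuous, and

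$$
j_\sigma(q)=j_\sigma(R_\tau P_hq)+\frac\alpha2\|q-R_\tau P_hq\|_Q^2.
$$

For $U_{ad}=X$, the local solutions of $(\mathrm P_\sigma)$ therefore lie in $\mathcal P_\sigma$ and coincide with those of the finite-dimensional problem in [15].

Let $U_\sigma(F)$ be equal to $z_\sigma$ on $I_-$ and to $G_\sigma(u_{0h},F)$ on $I$, and put

$$
\Phi_\sigma(F):=F+N(U_\sigma(F)^\rho,U_\sigma(F)^\tau)-f_\sigma.
$$

By (2.2) and the unique solvability of (4.4), $\Phi_\sigma:Q\to Q$ is bijective and $S_\sigma=U_\sigma\circ\Phi_\sigma^{-1}$. Lemma 4.1(b), the inverse estimate and (A4) give $\|P_hu_{0h}\|_W\le c$. Hence (4.2) yields

$$
\|U_\sigma(F)\|_{\mathcal E(\hat I)}\le c(1+\|F\|_Q). \tag{4.5}
$$

**Lemma 4.3.** *Let $a_1,a_2\in L^2(I,Z)$ and $L_av:=N(v^\rho,a_1)+N(a_2,v^\tau)$. For $g\in Q$ and $y_T\in V_h$, there are unique $v,y\in\mathcal P_\sigma$ such that, for all $\psi\in\mathcal P_\sigma$,*

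$$
\mathcal A(v,\psi)+(L_av,\psi)_Q=(g,\psi)_Q, \tag{4.6}
$$

$$
\mathcal A(\psi,y)+(L_a\psi,y)_Q=(g,\psi)_Q+(y_T,\psi(T)). \tag{4.7}
$$

*With a constant $c$ that also depends on a bound for $\|a_i\|_{L^2(I,Z)}$,*

$$
\|(\mathrm{Id}+L_aG_\sigma)^{-1}\|_{\mathcal L(Q)}\le c,\qquad\|v\|_\sigma\le c\|g\|_Q,\qquad\|y\|_\sigma\le c(\|g\|_Q+\|y_T\|_W).
$$

*Proof.* Since $m\ge1$, the value of $L_av$ at $t\in I_k$ involves only the $v_h^i$ with $i<k$. Lemma 2.1(a) and (4.2) thus give

$$
\|(L_aG_\sigma F)(t)\|_X\le c\big(\|a_1(t)\|_Z+\|a_2(t)\|_Z\big)\|F\|_{L^2(0,t;X)}.
$$

Lemma 7.1 gives the first estimate. The second follows from $v=G_\sigma(\mathrm{Id}+L_aG_\sigma)^{-1}g$.

By (2.2), $(L_a\psi,y)_Q=(\psi,L_a^*y)_Q$, where

$$
L_a^*y=-B_2(a_1,y)^{-\rho}-B_1(a_2,y)^{-\tau}. \tag{4.8}
$$

On $I_k$ this involves only the $y_h^i$ with $i>k$. Equation (4.7) says that $y$ is the backward discrete Stokes solution with terminal value $y_T$ and force $F=g-L_a^*y$. Regard this as an equation for $F$. The reversed form of (4.2) and the backward case of Lemma 7.1 show that it has a unique solution, with $\|F\|_Q\le c(\|g\|_Q+\|y_T\|_W)$. The last estimate follows. □

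For $u_\sigma=U_\sigma(F)=S_\sigma(q)$, let $L_\sigma$ be $L_a$ with $a_1=u_\sigma^\tau$ and $a_2=u_\sigma^\rho$. Then $\Phi_\sigma'(F)=\mathrm{Id}+L_\sigma G_\sigma$, and $S_\sigma'(q)g$ solves (4.6) with $L_a=L_\sigma$. Let $\ell_\sigma:=\mathcal T_\sigma'(u_\sigma)$. The discrete adjoint state $w_\sigma=D_\sigma(q)\in\mathcal P_\sigma$ is defined by

$$
\mathcal A(\psi,w_\sigma)+(L_\sigma\psi,w_\sigma)_Q=\ell_\sigma(\psi)\qquad\forall\psi\in\mathcal P_\sigma. \tag{4.9}
$$

It follows that $j_\sigma'(q)g=(w_\sigma+\alpha q,g)_Q$. Hence local solutions of $(\mathrm P_\sigma)$ satisfy (3.3) with $D_\sigma$ in place of $D$.

We first compare the continuous and discrete problems at a low rate, but together with their derivatives. Put $\mathcal J:=\mathcal T\circ U$ and $\mathcal J_\sigma:=\mathcal T_\sigma\circ U_\sigma$.

**Lemma 4.4.** *For each $R>0$, the maps $\Phi-\Phi_\sigma$ and $\mathcal J-\mathcal J_\sigma$, and their first and second derivatives, have norms at most $c_R\omega$ on the ball $\|F\|_Q\le R$.*

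*Proof.* Both maps are polynomials of degree at most two. Evaluation at $0$ and $\pm F$, followed by polarization, bounds their coefficients by their suprema on the unit ball. It therefore suffices to bound their values for $\|F\|_Q\le1$.

Let $u=U(F)$ and $u_\sigma=U_\sigma(F)$. Both are bounded in $\mathcal E(\hat I)$. Lemma 4.2 with $s'=0$, (A4), and (4.3) for the error in the initial value give

$$
\|u-u_\sigma\|_{L^2(\hat I,W)}+\|u(T)-u_\sigma(T)\|_X\le c(\sqrt\tau+h).
$$

Together with (A4), this bounds $\mathcal J-\mathcal J_\sigma$.

By (2.3), the differences $u^r-u_\sigma^\rho$ and $u-u_\sigma^\tau$ have norms at most $c\omega^2$ in $L^2(I,W)$. They are also bounded in $L^2(I,Z)$. We have

$$
\Phi(F)-\Phi_\sigma(F)=N(u^r-u_\sigma^\rho,u)+N(u_\sigma^\rho,u-u_\sigma^\tau)+f_\sigma-f.
$$

The first inequality of Lemma 2.1(a) bounds this in $Q$ by $c\omega$. □

Let $\mathbb B_\delta$ denote the closed ball in $Q$ with center $q^\star$ and radius $\delta$.

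**Theorem 4.5.** *Let $q^\star\in Q_r$. There are $\delta_1,\varepsilon_1>0$, with the same dependence as $c$, such that $\mathbb B_{\delta_1}\subset Q_r$ and, for $\kappa+h\le\varepsilon_1$ and $q\in\mathbb B_{\delta_1}$,*

$$
\|\Phi_\sigma^{-1}(q)\|_Q+\|S_\sigma(q)\|_{\mathcal E(\hat I)}+\|j'''(q)\|\le c,\qquad\|j''(q)-j_\sigma''(q)\|\le c\omega.
$$

*Proof.* The element $F_u=\Phi^{-1}(q^\star)$ satisfies $\|F_u\|_Q\le c$. The equation $\Phi_\sigma(F_u+Y)=q$ is equivalent to

$$
Y=\Phi_\sigma'(F_u)^{-1}\Big(q-\Phi_\sigma(F_u)-\tfrac12\Phi_\sigma''[Y,Y]\Big).
$$

By (4.5) and Lemmas 4.3 and 4.4, the operators $\Phi_\sigma'(F_u)^{-1}$ and $\Phi_\sigma''$ are uniformly bounded, and $\|q-\Phi_\sigma(F_u)\|_Q\le\delta_1+c\omega$. For small $\delta_1$ and $\varepsilon_1$, the right side is thus a contraction of a fixed small ball into itself. The same argument applies to $\Phi$. Hence $F:=\Phi^{-1}(q)$ exists, and both $F$ and $F_\sigma:=\Phi_\sigma^{-1}(q)$ are bounded by $c$. Estimate (4.5) then bounds $S_\sigma(q)$.

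By (2.9) and Lemma 4.4,

$$
\|F-F_\sigma\|_Q\le c\|\Phi_\sigma(F_\sigma)-\Phi(F_\sigma)\|_Q\le c\omega.
$$

The operators $\Psi:=\Phi'(F)^{-1}$ and $\Psi_\sigma:=\Phi_\sigma'(F_\sigma)^{-1}$ are bounded. Their difference $\Psi(\Phi_\sigma'(F_\sigma)-\Phi'(F))\Psi_\sigma$ has norm at most $c\omega$. The chain rule gives

$$
j''(q)[g,g]=\mathcal J''[\Psi g,\Psi g]-\mathcal J'(F)\Psi\Phi''[\Psi g,\Psi g]+\alpha\|g\|_Q^2,
$$

and the analogous formula for $j_\sigma''(q)$. Corresponding factors are bounded and differ by at most $c\omega$, which proves the last estimate. One further differentiation bounds $j'''(q)$. □

### 4.3. Error Estimates for the Discrete State Equation

In this subsection and the next, $q^\star$ is a local solution of (P), $u=S(q^\star)$, $w=D(q^\star)$, and (A2) is assumed if $s>0$. We take $\kappa+h\le\varepsilon_1$ and $q\in\mathbb B_{\delta_1}$, and write

$$
u_\sigma=S_\sigma(q),\qquad w_\sigma=D_\sigma(q),\qquad e:=u-u_\sigma\ \text{ on }\hat I,\qquad\varepsilon_q:=\varepsilon+\|q-q^\star\|_Q.
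$$

The first step of (4.4) convects the history value $z_h^0$. To account for this in the energy norm, set $\gamma:=1$ if $\|z_h^0\|_Z\le M$, and $\gamma:=3/4$ otherwise. For instance, one can take $\gamma=1$ if $z_\sigma=R_\tau z$ and $z\in L^\infty(I_-,Z)$.

**Theorem 4.6.** *In the above setting,*

$$
\|e\|_{L^2(\hat I,X)}+h\|e\|_{L^2(I,W)}+\|e(T)\|_{-1,h}\le c\varepsilon_q. \tag{4.10}
$$

*If* (A2) *holds, then also $\|e\|_{\mathcal V}\le c(\varepsilon_q+\tau^\gamma+h^{1+s})$.*

*Proof.* Define $\eta:=G_\sigma(u_0,F_u)-(u_\sigma)_+\in\mathcal P_\sigma$ and $\zeta:=e-\eta$. Then $\zeta=z-z_\sigma$ on $I_-$, and on $I$ it is the Stokes error of Lemma 4.2. That lemma, (A4) and, for $s>0$, Theorem 3.2 give

$$
\|\zeta\|_{L^2(\hat I,X)}+h\|\zeta\|_{L^2(I,W)}+\|\zeta(T)\|_{-1,h}\le c\varepsilon. \tag{4.11}
$$

For the middle term we used $h\sqrt\tau\le\tau+h^2$ if $s=0$, and the last assertion of Lemma 4.2 if $s>0$.

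On $I$ we have $u_\sigma^\tau=u_+^\tau-e_+^\tau+z_h^0\mathbb 1_{I_1}$ and $u_\sigma^\rho=u^\rho-e^\rho$. Subtracting the two discrete equations therefore gives

$$
\mathcal A(\eta,\psi)+\big(N(e^\rho,u_+^\tau)+N(u_\sigma^\rho,e_+^\tau),\psi\big)_Q=\mathcal C(\psi)\qquad\forall\psi\in\mathcal P_\sigma, \tag{4.12}
$$

where

$$
\begin{aligned}
\mathcal C(\psi):={}&(u_0-u_{0h},\psi_h^1)+(f-f_\sigma+q^\star-q,\psi)_Q\\
&+\big(N(u^\rho,u_+^\tau)-N(u^r,u_+),\psi\big)_Q+\tau\big(N(z_h^{1-m},z_h^0),\psi_h^1\big).
\end{aligned}
$$

By (A4), (2.4) and Lemma 2.1(c), we have $|\mathcal C(\psi)|\le c\varepsilon_q\|\psi\|_{L^\infty(I,W)}$.

Put $a_1:=u_+^\tau$ and $a_2:=u_\sigma^\rho$, which are bounded in $\mathcal E(I)$ by Theorem 4.5. Inserting $e=\zeta+\eta$ in (4.12) gives

$$
\mathcal A(\eta,\psi)+(L_a\eta,\psi)_Q=\mathcal C(\psi)-\big(N(\zeta^\rho,a_1)+N(a_2,\zeta_+^\tau),\psi\big)_Q.
$$

By Lemma 2.1(b), the last term is at most $c\|\zeta\|_{L^2(\hat I,X)}\|\psi\|_{L^2(I,Z)}$ in absolute value. The right side is thus bounded by $c\varepsilon_q\|\psi\|_\sigma$. Choosing for $\psi$ the solution $y$ of (4.7), we obtain

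$$
(g,\eta)_Q+(y_T,\eta(T))\le c\varepsilon_q(\|g\|_Q+\|y_T\|_W)\qquad\forall g\in Q,\ y_T\in V_h.
$$

Hence $\|\eta\|_Q+\|\eta(T)\|_{-1,h}\le c\varepsilon_q$. The inverse estimate and (4.11) now give (4.10).

Assume (A2), so that $u_+\in\mathcal R$. The third term of $\mathcal C(\psi)$ is at most $c\kappa\|\psi\|_{\mathcal V}$ by (2.5). By Lemma 2.1(c), the fourth is at most

$$
c\tau\|\psi_h^1\|_X^{1/2}\|\psi_h^1\|_W^{1/2}\le c\tau^{3/4}\|\psi\|_{\mathcal V}.
$$

If $\|z_h^0\|_Z\le M$, Lemma 2.1(b) bounds it by $c\tau\|\psi\|_{\mathcal V}$ instead. Since $u_+\in L^\infty(I,Z)$ and $u_\sigma\in L^\infty(\hat I,W)$, Lemma 2.1(b) and (c) bound the convection terms on the left of (4.12) by

$$
c\big(\|e\|_{L^2(\hat I,X)}+\|e\|_Q^{1/2}\|e\|_{L^2(I,W)}^{1/2}\big)\|\psi\|_{L^2(I,W)}.
$$

Using (4.3) for $\eta$, Lemma 4.2 for $\zeta$, and (4.10), we conclude that

$$
\|e\|_{\mathcal V}\le c\big(\varepsilon_q+\tau^\gamma+h^{1+s}+\varepsilon_q^{1/2}\|e\|_{\mathcal V}^{1/2}\big).
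$$

Young's inequality completes the proof. □

### 4.4. Error Estimates for the Discrete Adjoint Equation

The three quantities in (4.10) control the three observation terms without loss of order.

**Theorem 4.7.** *In the setting of Sect. 4.3, $\|w-w_\sigma\|_Q\le c\varepsilon_q$. If* (A2) *holds, then also $\|w-w_\sigma\|_{\mathcal V}\le c(\varepsilon_q+\tau^\gamma+h^{1+s})$.*

*Proof.* Let $\tilde w_\sigma\in\mathcal P_\sigma$ solve $\mathcal A(\psi,\tilde w_\sigma)=(F_w,\psi)_Q+(w(T),\psi(T))$ for all $\psi\in\mathcal P_\sigma$. Put $\zeta:=w-\tilde w_\sigma$ and $\chi:=\tilde w_\sigma-w_\sigma$. The reversed form of Lemma 4.2, with Theorems 3.1 and 3.2, gives $\|\zeta\|_Q\le c\varepsilon$. Under (A2) it also gives $\|\zeta\|_{\mathcal V}\le c(\tau+h^{1+s})$.

From (3.2) and (4.9) we obtain

$$
\mathcal A(\psi,\chi)+(L_\sigma\psi,\chi+\zeta)_Q=(\ell-\ell_\sigma)(\psi)+((L_\sigma-L)\psi,w)_Q. \tag{4.13}
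$$

The first term on the right is

$$
\alpha_{\Omega_T}(e-u_d+u_{d\sigma},\psi)_Q+\alpha_R\int_I(\nabla\times e,\nabla\times\psi)\,\mathrm dt+\alpha_T(e(T)-u_T+u_{Th},\psi(T)).
$$

We use Lemma 4.1(d) for the curl term, and $|(e(T),\psi(T))|\le\|e(T)\|_{-1,h}\|\psi(T)\|_W$ for the terminal term. With (A4) and (4.10), this gives

$$
|(\ell-\ell_\sigma)(\psi)|\le c\varepsilon_q\|\psi\|_\sigma. \tag{4.14}
$$

By (4.8), the second term on the right of (4.13) equals $(\psi,\mathcal D_1+\mathcal D_2)_Q$, where

$$
\begin{aligned}
\mathcal D_1&:=B_1(u^r,w)-B_1(u^{\rho-\tau},w^{-\tau})+B_2(u^{-r},w^{-r})-B_2(u^{\tau-\rho},w^{-\rho}),\\
\mathcal D_2&:=B_1(e^{\rho-\tau},w^{-\tau})+B_2(e^{\tau-\rho},w^{-\rho}).
\end{aligned}
$$

Apply (2.4) to $\mathcal D_1$ and Lemma 2.1(b) to $\mathcal D_2$. This yields

$$
|((L_\sigma-L)\psi,w)_Q|\le c\big(\kappa+\|e\|_{L^2(\hat I,X)}\|w\|_{L^2(I,Z)}\big)\|\psi\|_{L^\infty(I,W)}\le c\varepsilon_q\|\psi\|_\sigma. \tag{4.15}
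$$

Moreover, $\|L_\sigma\psi\|_Q\le c\|\psi\|_\sigma$ by Lemma 2.1(a) and Theorem 4.5.

Given $g\in Q$, take for $\psi$ the solution of (4.6) with $L_a=L_\sigma$. Then (4.13)–(4.15) give $(g,\chi)_Q\le c(\varepsilon_q+\|\zeta\|_Q)\|g\|_Q$. This proves the first estimate.

Under (A2) we have $w\in\mathcal R\subset L^\infty(I,Z)$. By (2.5) and Lemma 2.1(b), the left side of (4.15) is then at most $c\varepsilon_q\|\psi\|_{\mathcal V}$. Since $e$ is left-continuous at $T$, we have $\|e(T)\|_X\le\|e\|_{\mathcal V}$, and so $|(\ell-\ell_\sigma)(\psi)|\le c(\varepsilon+\|e\|_{\mathcal V})\|\psi\|_{\mathcal V}$. Lemma 2.1(c) gives

$$
|(L_\sigma\psi,w-w_\sigma)_Q|\le c\|w-w_\sigma\|_Q^{1/2}\|w-w_\sigma\|_{\mathcal V}^{1/2}\|\psi\|_{\mathcal V}.
$$

Insert these bounds in (4.13), and use (4.3), Theorem 4.6 and the estimate for $\zeta$. We obtain

$$
\|w-w_\sigma\|_{\mathcal V}\le c\big(\varepsilon_q+\tau^\gamma+h^{1+s}+\varepsilon_q^{1/2}\|w-w_\sigma\|_{\mathcal V}^{1/2}\big),
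$$

and Young's inequality gives the second estimate. □

### 4.5. Error Estimates for the Discrete Optimal Control Problem

We can now prove the main result. The final step is the standard perturbation argument under quadratic growth, see [3, Proposition 4.32].

**Theorem 4.8.** *Let $d\in\{2,3\}$, $r\in[0,T]$ and $s\in[0,1]$. Assume* (A1), (A3), (A4) *and, if $s>0$,* (A2). *Let $q^\star\in Q_{ad}\cap Q_r$ satisfy (3.4). Then there are $\delta,\varepsilon_0,C>0$ such that the following statements hold whenever $\tau+|r-\rho|+h\le\varepsilon_0$.*

(a) *The functional $j_\sigma$ attains its minimum on $Q_{ad}\cap\mathbb B_\delta$. Every minimizer $q_\sigma^\star$ is a local solution of $(\mathrm P_\sigma)$ and satisfies*

$$
\|q^\star-q_\sigma^\star\|_Q\le C\big(\tau+|r-\rho|+h^{2+s}\big). \tag{4.16}
$$

(b) *Suppose that $j''(q^\star)[g,g]\ge\mu\|g\|_Q^2$ for all $g\in Q$, as is automatic when $U_{ad}=X$. Then $q_\sigma^\star$ is the only local solution of $(\mathrm P_\sigma)$ in $\mathbb B_\delta$.*

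*The numbers $\delta,\varepsilon_0,C$ depend only on $\mu$, $\delta_0$ and the quantities on which generic constants depend. In particular, they depend on $r$ only through $\mu$, $\delta_0$ and $M$.*

*Proof.* By Theorem 4.5, we can choose $\delta\le\min\{\delta_0,\delta_1\}$ and $\varepsilon_0\le\varepsilon_1$ so that

$$
\|j''(q)-j''(q^\star)\|\le\frac\mu4,\qquad\|j''(q)-j_\sigma''(q)\|\le\frac\mu2\qquad\forall q\in\mathbb B_\delta. \tag{4.17}
$$

Theorem 4.7 with $q=q^\star$ gives $\|(j-j_\sigma)'(q^\star)\|=\|D(q^\star)-D_\sigma(q^\star)\|_Q\le c\varepsilon$. Taylor's formula for $j-j_\sigma$ and (3.4) then imply

$$
j_\sigma(q)-j_\sigma(q^\star)\ge\frac\mu4\|q-q^\star\|_Q^2-c\varepsilon\|q-q^\star\|_Q\qquad\forall q\in Q_{ad}\cap\mathbb B_\delta. \tag{4.18}
$$

A minimizer $q_\sigma^\star$ exists by weak lower semicontinuity. At this point the left side of (4.18) is nonpositive, so $\|q_\sigma^\star-q^\star\|_Q\le4c\varepsilon/\mu$. After decreasing $\varepsilon_0$, this bound is at most $\delta/2$. Thus $q_\sigma^\star$ is a local solution, and (a) is proved.

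Under the hypothesis of (b), (4.17) gives $j_\sigma''(q)[g,g]\ge\frac\mu4\|g\|_Q^2$ on $\mathbb B_\delta$. Hence $j_\sigma$ is strictly convex there, and uniqueness follows. □

**Corollary 4.9.** *In the setting of Theorem 4.8, let $u^\star,w^\star$ and $u_\sigma^\star,w_\sigma^\star$ be the states and adjoint states associated with $q^\star$ and $q_\sigma^\star$. Then*

$$
\|u^\star-u_\sigma^\star\|_Q+\|w^\star-w_\sigma^\star\|_Q\le C(\tau+|r-\rho|+h^{2+s}).
$$

*If* (A2) *holds and $\gamma\in\{3/4,1\}$ is as in Sect. 4.3, then*

$$
\|u^\star-u_\sigma^\star\|_{\mathcal V}+\|w^\star-w_\sigma^\star\|_{\mathcal V}+\|q^\star-q_\sigma^\star\|_{L^\infty(I,X)}\le C(\tau^\gamma+|r-\rho|+h^{1+s}).
$$

*If in addition $U_{ad}=X$, the last bound also holds for $\|q^\star-q_\sigma^\star\|_{\mathcal V}$.*

*Proof.* Apply Theorems 4.6 and 4.7 with $q=q_\sigma^\star$, and use (4.16). The estimates for the control follow from (3.3) and its discrete counterpart. □

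*Remark 4.10.* The setting of [15] is $d=2$, $\rho=r>0$ and $U_{ad}=X$. The data assumed there satisfy (A1) and the conditions on the data in (A2), once the history is extended to $I_-$ by reflections. By Theorem 4.8(b), estimate (4.16) applies eventually to every sequence of discrete local solutions converging to $q^\star$.

If $\tau\le ch^2$, the case $s=0$ replaces (1.1) by $Ch^2$ for all weights. With $s=\gamma=1$, Corollary 4.9 gives order $h^2$ in the energy norm as well. This agrees with the Taylor–Hood computations on the unit square in [15, Table 1].

Since the discrete delay need not equal $r$, the theorem also yields a result on the continuous problems. We indicate the delay by a subscript.

**Corollary 4.11.** *Assume* (A1), *and let $q^\star$ satisfy (3.4) for a delay $r\in[0,T]$. There are $\delta,\varepsilon_0,C>0$ such that, for every $r'\in[0,T]$ with $|r'-r|<\varepsilon_0$, we have $\mathbb B_\delta\subset Q_{r'}$ and $j_{r'}$ attains its minimum on $Q_{ad}\cap\mathbb B_\delta$. Every minimizer $q_{r'}^\star$ satisfies*

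$$
\|q_{r'}^\star-q^\star\|_Q\le C|r'-r|.
$$

*Under the hypothesis of Theorem 4.8(b), $q_{r'}^\star$ is unique and satisfies (3.4), and the corresponding $\mu$, $\delta_0$ and $M$ can be chosen independently of $r'$.*

*Proof.* Use Theorem 4.8 with $s=0$, the mini-element, $z_\sigma=R_\tau z$ and otherwise unchanged data. Let $\tau,h\to0$ and $\rho\to r'$.

For $q\in\mathbb B_\delta$, the elements $F_\sigma=\Phi_\sigma^{-1}(q)$ are eventually bounded by Theorem 4.5. Lemma 4.4 for the delay $r'$ gives $\Phi_{r'}(F_\sigma)\to q$. By (2.9), $F_\sigma$ is a Cauchy sequence. Hence $q\in Q_{r'}$, $\|\Phi_{r'}^{-1}(q)\|_Q\le c$, and $j_\sigma(q)\to j_{r'}(q)$.

The states are thus bounded on $\mathbb B_\delta$, and a minimizer exists as in Theorem 3.1. Passing to the limit in (4.18) gives the estimate, and also $q_{r'}^\star\in\mathbb B_{\delta/2}$.

In case (b), the functionals $j_\sigma-\frac\mu8\|\cdot\|_Q^2$ are convex on $\mathbb B_\delta$, and so is their limit. Therefore $q_{r'}^\star$ is unique and has quadratic growth with the parameters $\mu/4$ and $\delta/2$. □

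In particular, near a local solution of the undelayed problem with a strong state and a coercive second derivative, Theorem 4.8 holds with the same constants for all sufficiently small delays, in both dimensions.

## 5. Sharpness of the Convergence Rates

We show that the exponents of $\tau$ and $h$ in (4.16) cannot be increased for the two elements used in [15]. The spatial argument is of the type developed by Lin, Xie and Xu [14].

**Theorem 5.1.** *Let the hypotheses of Theorem 4.8 hold with $U_{ad}=X$, either for the mini-element with $s=0$ or for the Taylor–Hood element $P_2/P_1$ with $s=1$. Suppose that $\partial_tq^\star\ne0$. Then there is $c_0>0$, depending on $q^\star$, such that*

$$
c_0(\tau+h^{2+s})\le\|q^\star-q_\sigma^\star\|_Q\le2C(\tau+h^{2+s})
$$

*whenever $\tau$ and $h$ are sufficiently small and $|r-\rho|\le\tau$.*

*Proof.* Only the lower bound remains to be shown. Put $n:=2+s$. By Theorems 3.1 and 3.2, $q^\star=-\alpha^{-1}w^\star$ belongs to $H^1(I,X)\cap L^2(I,H^n(\Omega)^d\cap W)$.

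Since $q_\sigma^\star\in\mathcal P_\sigma$, we have $\|q^\star-q_\sigma^\star\|_Q\ge\|q^\star-R_\tau q^\star\|_Q$. Moreover,

$$
\tau^{-1}\|v-R_\tau v\|_Q\to12^{-1/2}\|\partial_tv\|_Q\qquad\forall v\in H^1(I,X).
$$

For smooth $v$ this follows from Taylor's formula. It extends by density, because the left side is a seminorm bounded by $\|\partial_tv\|_Q$. This gives the lower bound of order $\tau$.

Let $\mathcal S(K)$ be the local velocity space on an element $K$, and let $\mathbb P^n$ denote the vector polynomials of degree at most $n$. For both elements, $\mathcal S(K)\cap\mathbb P^n=\mathbb P^{n-1}$. Equivalence of norms on $\mathbb P^n/\mathbb P^{n-1}$ and scaling give

$$
h^n\|\nabla^np\|_{L^2(K)}\le c\inf_{\psi\in\mathcal S(K)}\|p-\psi\|_{L^2(K)}\qquad\forall p\in\mathbb P^n.
$$

Let $p_h(t)$ be the elementwise $L^2$-projection of $q^\star(t)$ onto $\mathbb P^n$. By the Bramble–Hilbert lemma and density, $h^{-n}\|q^\star-p_h\|_Q\to0$, and the elementwise derivatives $\nabla^np_h$ converge to $\nabla^nq^\star$ in $L^2(I\times\Omega)$. Thus, uniformly in $\tau$ and $\rho$,

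$$
\|\nabla^nq^\star\|_{L^2(I\times\Omega)}\le ch^{-n}\|q^\star-q_\sigma^\star\|_Q+o(1)\qquad\text{as }h\to0.
$$

The left side is positive. Otherwise $q^\star(t)$ would be a polynomial of degree at most two that vanishes on at least three distinct hyperplanes, and so $q^\star=0$. This gives the lower bound of order $h^n$. □

## 6. Conclusion

At local solutions with strong states and quadratic growth, and for suitably approximated data, the scheme of [15] converges with order $\tau+|r-\rho|+h^2$ on convex polygons and polyhedra. This holds for all weights in the cost functional and without coupling of the step sizes. Under (A2)–(A4) with $s=1$, the spatial order is three. For the $Q_2/P_1$ element on rectangles, this gives the rate $h^3$ suggested in [15], provided that $\tau+|r-\rho|=\mathcal O(h^3)$.

The analysis is restricted to quasi-uniform meshes and first-order time stepping, and the constants are not uniform in $\nu$ or $\alpha$. We have verified the hypotheses for $s=1$ only on polygons with angles of at most $126^\circ$. For larger angles, graded meshes are the natural next step.

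## 7. Appendix

The following operator form of Gronwall's lemma applies to both the continuous and the discrete problems.

**Lemma 7.1.** *Let $\Xi\in\mathcal L(Q)$ and $\beta\in L^2(I)$ satisfy $\|(\Xi F)(t)\|_X\le\beta(t)\|F\|_{L^2(0,t;X)}$ for every $F\in Q$ and a.e. $t\in I$. Then $\mathrm{Id}+\Xi$ is invertible and*

$$
\|(\mathrm{Id}+\Xi)^{-1}\|_{\mathcal L(Q)}\le\sum_{n=0}^\infty\frac{\|\beta\|_{L^2(I)}^n}{\sqrt{n!}}.
$$

*The same conclusion holds if $(0,t)$ is replaced by $(t,T)$.*

*Proof.* The functions $\phi_n(t):=\|\Xi^nF\|_{L^2(0,t;X)}^2$ satisfy $\phi_{n+1}(t)\le\int_0^t\beta^2\phi_n$. By induction, $\phi_n(t)\le\frac1{n!}\big(\int_0^t\beta^2\big)^n\|F\|_Q^2$. Hence the Neumann series converges and obeys the stated bound. The second case follows by reversing time. □

## References

[1] Bessaih, H., Garrido-Atienza, M.J., Schmalfuß, B.: On 3D Navier–Stokes equations: regularization and uniqueness by delays. Physica D **376–377**, 228–237 (2018)

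[2] Blum, H., Rannacher, R.: On the boundary value problem of the biharmonic operator on domains with angular corners. Math. Methods Appl. Sci. **2**, 556–581 (1980)

[3] Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)

[4] Brezzi, F., Rappaz, J., Raviart, P.-A.: Finite dimensional approximation of nonlinear problems. Part I: branches of nonsingular solutions. Numer. Math. **36**, 1–25 (1980)

[5] Casas, E., Chrysafinos, K.: Error estimates for the discretization of the velocity tracking problem. Numer. Math. **130**, 615–643 (2015)

[6] Casas, E., Chrysafinos, K.: Analysis of the velocity tracking control problem for the 3D evolutionary Navier–Stokes equations. SIAM J. Control Optim. **54**, 99–128 (2016)

[7] Dauge, M.: Stationary Stokes and Navier–Stokes systems on two- or three-dimensional domains with corners. Part I: linearized equations. SIAM J. Math. Anal. **20**, 74–97 (1989)

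[8] Deckelnick, K., Hinze, M.: Semidiscretization and error estimates for distributed control of the instationary Navier–Stokes equations. Numer. Math. **97**, 297–320 (2004)

[9] Girault, V., Raviart, P.-A.: Finite Element Methods for Navier–Stokes Equations: Theory and Algorithms. Springer, Berlin (1986)

[10] Gong, W., Liang, D., Luo, X., Ye, C.: Analysis of Robin-boundary control for the Boussinesq equations. Preprint, arXiv:2603.01600 (2026)

[11] Heywood, J.G., Rannacher, R.: Finite element approximation of the nonstationary Navier–Stokes problem. I. Regularity of solutions and second-order error estimates for spatial discretization. SIAM J. Numer. Anal. **19**, 275–311 (1982)

[12] Hinze, M.: A variational discretization concept in control constrained optimization: the linear-quadratic case. Comput. Optim. Appl. **30**, 45–61 (2005)

[13] Kellogg, R.B., Osborn, J.E.: A regularity result for the Stokes problem in a convex polygon. J. Funct. Anal. **21**, 397–431 (1976)

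[14] Lin, Q., Xie, H., Xu, J.: Lower bounds of the discretization error for piecewise polynomials. Math. Comput. **83**, 1–13 (2014)

[15] Peralta, G., Simon, J.S.: Optimal control for the Navier–Stokes equation with time delay in the convection: analysis and finite element approximations. J. Math. Fluid Mech. **23**, 56 (2021)

[16] Scott, L.R., Zhang, S.: Finite element interpolation of nonsmooth functions satisfying boundary conditions. Math. Comput. **54**, 483–493 (1990)

[17] Thomée, V.: Galerkin Finite Element Methods for Parabolic Problems, 2nd edn. Springer, Berlin (2006)

[18] Varnhorn, W.: Time delay and finite differences for the non-stationary non-linear Navier–Stokes equations. Math. Methods Appl. Sci. **15**, 89–108 (1992)

[19] Vexler, B., Wagner, J.: Error estimates for finite element discretizations of the instationary Navier–Stokes equations. ESAIM Math. Model. Numer. Anal. **58**, 457–488 (2024)
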